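# A short proof of the calmness criterion for finite $C^1$ inequality systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heerda and Kummer characterized calmness of finitely many $C^1$ inequalities on a Banach space by solvability of certain linear systems, selected by a relative slack function. We prove this theorem from the mean value theorem and the Weierstrass theorem alone. The main tool is a minimization over affine subspaces whose dimension is at most the number of constraints. No iteration, variational principle or duality argument is needed, and the criterion turns out to hold in every real normed space.

**Key words.** calmness, error bounds, $C^1$ inequalities, relative slack, crucial linear systems, normed spaces.

**Mathematics Subject Classification.** 49J52, 49K40, 90C31.

## 1 Introduction

Calmness of a constraint system provides error estimates, exact penalties and Lagrange multipliers. It may hold although the Mangasarian–Fromovitz constraint qualification (MFCQ) fails. So one wants to know which subsystems have to satisfy MFCQ. Heerda and Kummer answered this in [4, Theorem 4.6], the final theorem of their paper and the subject of this note.

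We study the mapping

$$S(p)=\{x\in X \mid g_i(x)\le p_i\ \ \forall i\in I\},\qquad I=\{1,\dots,m\},\quad g\in C^1(X,\mathbb R^m). \tag{1.1}$$

Here $X$ is a real normed space with closed unit ball $B$, and $C^1$ means continuously Fréchet differentiable. The space $\mathbb R^m$ carries the maximum norm. We put

$$\phi(x)=\max_{i\in I}g_i(x),\qquad \phi^+(x)=\max\{\phi(x),0\},\qquad I(x)=\{i\mid g_i(x)=\phi(x)\},$$

and fix a point $x^0$ with $\phi(x^0)=0$.

**Definition 1.** $S$ is *calm* at $(0,x^0)$ if there are $\varepsilon,\delta,L>0$ such that

$$S(p)\cap(x^0+\varepsilon B)\subset S(0)+L\|p\|B\qquad\text{whenever } \|p\|\le\delta. \qquad\diamond$$

**Definition 2.** For $\phi(x)>0$, the *relative slack* of $g_i$ (cf. [9, 4]) is

$$s_i(x)=\frac{\phi(x)-g_i(x)}{\phi(x)}\ \ge 0.$$

A *test sequence* is a sequence $x^k\to x^0$ with $\phi(x^k)>0$ for all $k$. A set $J\subset I$ is *crucial* if

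$$J=\{i\mid \lim_{k\to\infty}s_i(x^k)=0\}$$

for some test sequence. $\diamond$

Our goal is a short proof that $S$ is calm at $(0,x^0)$ exactly if each crucial subsystem satisfies MFCQ at $x^0$, cf. Theorem 3.2. Section 2 reviews the known proofs. Section 3 contains the new one and uses no result from the literature. In section 4 we recover the slack criterion [4, Theorem 4.4(ii)], from which the theorem was originally deduced, and explain where completeness really matters. The algorithm of [4] and the variants with infinitely many constraints or an additional set constraint are not treated.

For sufficient calmness conditions in terms of subsystems we refer to [5], and for calmness moduli to [1, 11].

## 2 Comments on the known proofs

The proof in [4], which builds on [9], has three stages.

1. Calmness of a Lipschitzian level set map is characterized by a descent condition. This needs the construction of a Cauchy sequence.
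2. For a maximum function, the descent condition is translated into linear inequalities depending on $x$ and on a parameter $\lambda$.
3. These inequalities are studied along sequences $(x^k,\lambda_k)$, and the $\lambda_k$ are readjusted until the constraints outside $J$ can be dropped.

A shorter route uses Ekeland's principle [3], or the error bound lemma derived from it in [7]. If calmness fails, one obtains infeasible points near $x^0$ at which $\phi$ is almost stationary, and then inspects the active gradients. For this approach see Kummer [10] and Klatte, Kruger and Kummer [8]. To our knowledge, the form of the criterion with exactly active indices goes back to these papers. For $X=\mathbb R^n$, Li, Meng and Yang [11, Proposition 3.1] prove a quantitative version with a compact index set, using proximal normals and subdifferentials.

In finite dimension, Ekeland's principle can be replaced by minimizing a function plus a multiple of the norm. This is due to Hiriart-Urruty [6]; see [2, Theorem 5.1] for a related proof of the error bound lemma.

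We keep the idea of almost stationary points and use this penalization. What we add is the observation that it suffices *in any dimension*. The linear systems in question see a direction $u$ only through $Dg(x^0)u\in\mathbb R^m$. So all directions can be taken from one finite-dimensional subspace $E$, and one may minimize over translates of $E$. Such a restriction of directions is familiar from proofs of the multiplier rule. Here it eliminates the only nonelementary ingredient of the Ekeland route, together with the completeness assumption. For necessity, we apply the usual linearization between a point and a nearby solution directly to the crucial sets. None of the three stages above is then required.

## 3 $C^1$ constraints in normed spaces

### 3.1 Reduction to an error bound

We first record the standard reformulation of Definition 1.

**Lemma 3.1.** *$S$ is calm at $(0,x^0)$ if and only if there is some $L\ge1$ such that*

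$$\big(x+L\phi^+(x)B\big)\cap S(0)\neq\emptyset\qquad\text{for all } x \text{ near } x^0. \qquad\diamond \tag{3.1}$$

*Proof.* If $x\in S(p)$, then $\phi^+(x)\le\|p\|$. So (3.1) implies calmness. Conversely, apply calmness to $p=\phi^+(x)(1,\dots,1)$. This parameter satisfies $x\in S(p)$ and $\|p\|=\phi^+(x)\to0$ as $x\to x^0$. $\square$

### 3.2 The crucial linear systems

**Theorem 3.2.** *Let $X$ be a real normed space, $g\in C^1(X,\mathbb R^m)$ and $\phi(x^0)=0$. The mapping $S$ (1.1) is calm at $(0,x^0)$ if and only if, for every crucial set $J$, some $u\in X$ satisfies*

$$Dg_i(x^0)u<0\qquad\forall i\in J. \qquad\diamond \tag{3.2}$$

For Banach spaces, this is [4, Theorem 4.6]. As there, (3.2) counts as solvable if $J=\emptyset$.

*Proof.* ($\Rightarrow$) Let $J$ belong to the test sequence $x^k$. By (3.1), for large $k$ there are $u^k\in LB$ with $\xi^k:=x^k+\phi(x^k)u^k\in S(0)$. The mean value theorem gives

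$$0\ \ge\ \frac{g_i(\xi^k)}{\phi(x^k)}\ =\ 1-s_i(x^k)+Dg_i(\theta_{k,i})u^k$$

with $\theta_{k,i}$ between $x^k$ and $\xi^k$. Since $\theta_{k,i}\to x^0$ and the $u^k$ are bounded,

$$Dg_i(x^0)u^k\ \le\ s_i(x^k)-1+o(1)\qquad\forall i\in I. \tag{3.3}$$

For $i\in J$, the right-hand side tends to $-1$. Hence $u^k$ solves (3.2) for large $k$.

($\Leftarrow$) Let $E\subset X$ be spanned by preimages of a basis of $Dg(x^0)X\subset\mathbb R^m$. Then $\dim E\le m$, and each solvable system (3.2) has a solution in $E$.

Suppose $S$ is not calm. By Lemma 3.1, there are $x^k\to x^0$ such that the balls $B_k=x^k+k\phi^+(x^k)B$ miss $S(0)$. In particular $x^0\notin B_k$, so their radii tend to $0$. The function

$$f_k(y)=k\phi^+(y)+\|y-x^k\|$$

is continuous and coercive. Hence it attains its minimum over the finite-dimensional affine space $x^k+E$ at some $y^k$. From

$$\|y^k-x^k\|\le f_k(y^k)\le f_k(x^k)=k\phi^+(x^k)$$

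we get $y^k\in B_k$. Thus $y^k$ is a test sequence.

Along a subsequence, $I(y^k)$ equals a fixed set $A$. Since $s_i(y^k)=0$ for $i\in A$, the crucial set of this subsequence contains $A$. So some $u\in E$ satisfies $Dg_i(x^0)u<0$ for all $i\in A$. Fix $k$ in the subsequence so large that

$$k\,Dg_i(y^k)u+\|u\|<0\qquad\forall i\in A. \tag{3.4}$$

For small $t>0$, we then have

$$k\,g_i(y^k+tu)+t\|u\|<k\,\phi(y^k)\qquad\forall i\in I.$$

This follows from (3.4) if $i\in A$, and from $g_i(y^k)<\phi(y^k)$ by continuity if $i\notin A$. Also $t\|u\|<k\phi(y^k)$ for small $t$. Therefore

$$f_k(y^k+tu)\ \le\ k\phi^+(y^k+tu)+t\|u\|+\|y^k-x^k\|\ <\ f_k(y^k).$$

Since $y^k+tu\in x^k+E$, this contradicts the choice of $y^k$. $\square$

**Comments:**

(i) The second part uses (3.2) only for sets $A$ with $I(y^k)=A$ along a test sequence. So the criterion with exactly active indices is proved at the same time.

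(ii) By (3.3), calmness makes (3.2) solvable even for the larger sets $\{i\mid\limsup_k s_i(x^k)<1\}$, for every test sequence $x^k$. These sets therefore characterize calmness, too.

## 4 Relative slack and Lipschitzian level sets

### 4.1 The slack criterion

The second stage of the original proof, [4, Theorem 4.4(ii)], now becomes a consequence. It also holds without completeness.

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, $S$ is calm at $(0,x^0)$ if and only if there are $\lambda,\varepsilon\in(0,1)$ such that, for each $x\in x^0+\varepsilon B$ with $\phi(x)>0$, some $u\in B$ satisfies*

$$Dg_i(x^0)u\le\frac{s_i(x)}{\lambda}-\lambda\qquad\forall i\in I. \tag{4.1}$$

*The same is true with $Dg_i(x)$ in place of $Dg_i(x^0)$.* $\diamond$

*Proof.* Let $S$ be calm and put $\lambda=1/(2L)$, with $L$ from (3.1). If no $\varepsilon$ works, then (4.1) has no solution in $B$ along some test sequence $x^k$. But for large $k$, (3.3) shows that $u=u^k/L\in B$ fulfills

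$$Dg_i(x^0)u\le\frac{s_i(x^k)-\tfrac12}{L}\le\frac{s_i(x^k)}{\lambda}-\lambda\qquad\forall i\in I,$$

a contradiction.

Conversely, let $J$ belong to a test sequence $x^k$, and let $u^k\in B$ solve (4.1) at $x^k$. Then $Dg_i(x^0)u^k\le-\lambda+o(1)$ for $i\in J$, and Theorem 3.2 yields calmness.

In both arguments, using $Dg_i(x^k)$ instead of $Dg_i(x^0)$ only adds a term $o(1)$. $\square$

### 4.2 The role of completeness

In this subsection, $\phi:X\to\mathbb R$ is any locally Lipschitz function with $\phi(x^0)=0$, and $\Sigma(q)=\{x\mid\phi(x)\le q\}$. Lemma 3.1 applies to $\Sigma$, since its proof needs continuity only. For comparison we recall the first stage of the original proof, [4, Theorem 4.4(i)], with the argument given there in condensed form.

**Proposition 4.2.** *Let $X$ be a Banach space. Then $\Sigma$ is calm at $(0,x^0)$ if and only if there are $\lambda,\varepsilon\in(0,1)$ such that each $x\in x^0+\varepsilon B$ with $\phi(x)>0$ admits $u\in B$ and $t>0$ with*

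$$\phi(x+tu)\le\phi(x)-\lambda t,\qquad \lambda\phi(x)\le t\le\phi(x)/\lambda. \qquad\diamond \tag{4.2}$$

*Proof.* Under calmness, let $L>1$ satisfy (3.1) and be a Lipschitz constant of $\phi$ near $x^0$. For $x$ near $x^0$ with $\phi(x)>0$, choose $x+tu\in\Sigma(0)$ with $\|u\|=1$ and $0<t\le L\phi(x)$. Then $\phi(x)\le\phi(x)-\phi(x+tu)\le Lt$, and (4.2) holds with $\lambda=1/L$.

Conversely, a step (4.2) has length at most $\phi(x)/\lambda$ and gives $\phi(x+tu)\le(1-\lambda^2)\phi(x)$. Repeated steps from $x$ thus have total length at most $\lambda^{-3}\phi(x)$. If $x$ is close to $x^0$, the iterates stay in $x^0+\varepsilon B$, and they reach or converge to a point of $\Sigma(0)$. This gives (3.1) with $L=\lambda^{-3}$. $\square$

Unlike Theorem 3.2, this statement fails in every incomplete space.

**Example 1.** Let $z$ belong to the completion of $X$ but not to $X$. Put $\phi(x)=\operatorname{dist}(x,\mathbb Rz)$ and $x^0=0$. Then $\phi$ is Lipschitz and $\Sigma(0)=\{0\}$.

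Given $x\ne0$, let $w$ be a nearest point to $x$ on $\mathbb Rz$. Choose $y\in X$ with $\|y-w\|\le\frac13\phi(x)$. Then $t=\|y-x\|$ lies between $\frac23\phi(x)$ and $\frac43\phi(x)$, and

$$\phi(y)\le\tfrac13\phi(x)\le\phi(x)-\tfrac12t.$$

So (4.2) holds with $u=(y-x)/t$ and $\lambda=\frac12$.

Yet $\Sigma$ is not calm. Otherwise, (3.1) and homogeneity would give $\|x\|\le L\phi(x)$ on all of $X$, which is false for $x$ close to $z$. $\diamond$

Hence the general passage from descent to calmness, on which the iterative and the Ekeland-type proofs rest, does require a complete space. For finitely many $C^1$ constraints, the subspace $E$ makes that passage unnecessary.
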